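# High Confidence Level Inference Is Not Free: The Gradient Complexity of Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals built from a few parallel optimization runs are cheap, but they are long when the confidence level is high. We determine how many gradient evaluations short intervals require. Consider least squares in $d$ dimensions with condition number $\kappa$, and suppose that the exact minimizer is supplied at no cost. Intervals for all coordinates, each with level $1-\alpha$ and at most $1+\varepsilon$ times the oracle length, cost

$$\Theta\big(\min\{d,\ \sqrt\kappa\,\log(1/\alpha)/\varepsilon\}\big)$$

further gradient evaluations. The lower bound holds for every adaptive randomized algorithm with unlimited memory, and a multilevel Student interval attains it. We also find the exact order for any number of coordinates. For online stochastic gradient methods, we obtain the sample size at which efficient high confidence inference becomes possible. At fixed $\varepsilon$, the parallel $t$-interval with accelerated runs attains this sample size up to a logarithmic factor.

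## 1 Introduction

Let $x^*\in\mathbb R^d$ minimize $F(x)=\mathbb E f(x,\xi)$, and suppose that $N$ observations are available. Efficient estimators $\hat x$, including averaged stochastic gradient descent (SGD) [2], are approximately normal with covariance $\Sigma/N$. Here $\Sigma=A^{-1}SA^{-1}$, where $A$ is the Hessian and $S$ is the covariance of the gradient noise. If $\Sigma$ were known, one would report the *oracle interval*

$$\hat x_j\pm z\,\sigma_j/\sqrt N,\qquad \sigma_j^2=\Sigma_{jj},\quad z=z_{1-\alpha/2}.$$

In large problems, $A$ is accessible only through gradients.

Zhu, Lou, Wei and Wu [1] avoid $\Sigma$ by dividing the data among $K$ independent runs and forming a $t$-interval. They prove that its coverage is accurate in relative error for small $\alpha$, and they describe the resulting inference as almost free. With $K$ fixed, however, there is a cost in length. For their recommended $K=6$, the Student quantile is about $2.1z$ at $\alpha=10^{-3}$ and $5.8z$ at $\alpha=10^{-6}$. Keeping this ratio below $1+\varepsilon$, for $\varepsilon\le1$, takes about $\log(1/\alpha)/\varepsilon$ runs, each long enough to converge.

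One might hope to avoid this cost. All runs share one Hessian, so an algorithm could reuse curvature information, learn a preconditioner, or choose its queries adaptively. We prove that in the worst case no such strategy helps until the budget is comparable to $d$, the cost of reading the whole Hessian.

### 1.1 Background: the cost of existing constructions

Standard errors are commonly obtained from gradients in one of three ways.

- **Forming the Hessian.** The plug-in method [3] uses the full matrix, which takes $d$ Hessian-vector products.
- **Solving linear systems.** Each $\sigma_j$ can be computed from one solve. The cost does not depend on $\alpha$, but it grows with the number of coordinates.
- **Replication.** Parallel runs [1], the online and cheap bootstraps [4, 5] and random projections [6] treat all coordinates together. The cost grows with the number of replicates.

Write $L=\log(1/\alpha)$ and, for $m$ coordinates,

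$$Q(m,\alpha,\varepsilon)=m\log\Big(1+\frac{\min\{m,L\}}{m\varepsilon}\Big).\tag{1}$$

Table 1 compares the costs.

| Method | Order of gradient evaluations |
|---|---|
| Forming the Hessian | $d$ |
| One solve per coordinate | $\sqrt\kappa\,m\log(1/\varepsilon)$ |
| Independent replicates | $\sqrt\kappa\,(L/\varepsilon)\log(1/\varepsilon)$ |
| This paper, upper and lower bound | $\min\{d,\sqrt\kappa\,Q(m,\alpha,\varepsilon)\}$ |

*Table 1: Cost of least squares inference after the minimizer has been found, for $\varepsilon\le1/2$.*

Lower bounds for one quadratic minimization or linear solve go back to Nemirovski and Yudin [7]; see [8, 9] for randomized algorithms. Our closest predecessor is Braverman, Hazan, Simchowitz and Woodworth [8]. They showed that adaptive queries to a Wishart matrix leave an independent Wishart Schur complement, and we start from this observation. Chewi et al. [10] used it for the trace of the inverse and for drawing one Gaussian sample. Amsel et al. [11] used Wishart matrices to bound the cost of approximating entries of $A$ itself. For eigenvector computation, Simchowitz, El Alaoui and Recht [12] proved a lower bound proportional to the number of eigenvectors.

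On the statistical side, Belomestny, Naumov and Samsonov [13] give lower bounds on Gaussian approximation and variance estimation for an averaged SGD trajectory. To our knowledge, no earlier result shows that the costs of conditioning, confidence and length multiply for every gradient method.

### 1.2 Contribution

- **The complexity of inference.** Theorem 2 gives matching bounds in all five parameters $d,m,\kappa,\alpha,\varepsilon$, with no logarithmic gap.
- **Online inference.** Theorem 3 identifies sample sizes at which online estimation is already efficient but efficient intervals are impossible. It also shows in what sense the method of [1] is optimal.
- **A limit on sharing work.** Theorem 1 bounds the total progress that one query can make on several variances. Its proof uses a log-determinant potential.
- **The diagonal of an inverse.** Corollary 1 determines the number of matrix-vector products needed to estimate diagonal entries of $A^{-1}$.

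Throughout, $c$ and $C$ are positive universal constants that may change between lines. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants, and $\bar\Phi$ is the standard normal upper tail.

## 2 Inference with gradient queries

### 2.1 The query model

Let $\mathcal A_\kappa$ be the set of symmetric $d\times d$ matrices with $I\preceq A\preceq\kappa I$. We consider two quadratic models, indexed by $p\in\{1,2\}$.

**Model 1 (least squares).** The data are $y=Xx^*+e$, with $e\sim\mathcal N(0,I_N)$ and a fixed design satisfying $A=X^\top X/N\in\mathcal A_\kappa$. The empirical objective is $F_N(x)=\|y-Xx\|^2/(2N)$.

**Model 2 (isotropic gradient noise).** The stochastic gradients are $\nabla f(x,\xi_i)=A(x-x^*)-\xi_i$, where $A\in\mathcal A_\kappa$ and $\xi_1,\dots,\xi_N$ are independent $\mathcal N(0,I_d)$ vectors. The empirical objective $F_N$ is the average of the $N$ losses. This model satisfies Assumptions 1–3 of [1].

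In Model $p$, the minimizer $\hat x$ of $F_N$ satisfies

$$\hat x\sim\mathcal N(x^*,A^{-p}/N),\qquad \nabla F_N(x)=A(x-\hat x),\qquad \sigma_j^2=(A^{-p})_{jj}.$$

A *$T$-query procedure* is given $d,\kappa,N$ and the exact minimizer $\hat x$. It evaluates $\nabla F_N$ at no more than $T$ adaptively chosen points and returns intervals $\widehat{\mathrm{CI}}_1,\dots,\widehat{\mathrm{CI}}_m$, where $m\le d$. It may randomize, and its memory and arithmetic are unrestricted. Since $\hat x$ is known, one query is equivalent to one product $v\mapsto Av$.

The procedure is *$(\alpha,\varepsilon)$-efficient* if, for all $A\in\mathcal A_\kappa$, all $x^*$ and all $j\le m$,

$$\mathbb P\big(x_j^*\notin\widehat{\mathrm{CI}}_j\big)\le\alpha,\qquad \mathbb E\,\big|\widehat{\mathrm{CI}}_j\big|\le(1+\varepsilon)\frac{2z\sigma_j}{\sqrt N}.\tag{2}$$

Let $T_p^*$ be the smallest $T$ for which such a procedure exists.

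**Remark 1 (Stochastic gradients).** In Model 2,

$$\nabla f(x,\xi_i)=\nabla F_N(x)-(\xi_i-\bar\xi).$$

The centered noises have a known law and are independent of $\hat x$, so a procedure can simulate them. A lower bound on $T_2^*$ therefore applies to methods that use single-sample, minibatch or bootstrap-weighted gradients.

### 2.2 A multilevel $t$-interval

Let $\alpha\le0.1$ and $\varepsilon\le1$. Take a polynomial $q$ of degree $O(\sqrt\kappa)$ such that $\rho(\lambda)=1-\lambda^pq(\lambda)^2$ satisfies $|\rho|\le1/2$ on $[1,\kappa]$. One is constructed in Appendix A.1. Define

$$q_0=q/\sqrt2,\qquad q_\ell=q\,(1+\rho)\rho^{\ell-1}/\sqrt2\quad(\ell\ge1).$$

The identity $(1-\rho)^{-1}=\frac12+\frac12(1+\rho)^2\sum_{\ell\ge0}\rho^{2\ell}$ gives

$$\lambda^{-p}=\sum_{\ell\ge0}q_\ell(\lambda)^2,\qquad q_\ell(\lambda)^2\le3\cdot4^{-\ell}\lambda^{-p}\qquad(1\le\lambda\le\kappa).\tag{3}$$

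Terms of high degree contribute little to the variance, so they need few replicates. Allocating samples across polynomial degrees is a multilevel Monte Carlo idea, used for trace estimation in [14]. The sum-of-squares form (3) is what allows us to use an unadjusted Student quantile.

**Algorithm 1: Multilevel Student inference**

1. Set $K=\lceil8z^2/\varepsilon\rceil$, $J=\lceil\log_4(4/\varepsilon)\rceil$ and $K_\ell=\lceil4^{1-\ell}K\rceil$.
2. For $\ell=0,\dots,J$, compute $V_{\ell j}$ for all $j\le m$ as follows.
   - If $K_\ell\ge m$, set $V_{\ell j}=\|q_\ell(A)e_j\|^2$.
   - Otherwise, draw $K_\ell$ fresh vectors $g\sim\mathcal N(0,I_d)$ and let $V_{\ell j}$ be the average of $(q_\ell(A)g)_j^2$.
3. Set $V_j=(1-4^{-J})^{-1}\sum_{\ell\le J}V_{\ell j}$ and return $\hat x_j\pm t_{1-\alpha/2,K}\sqrt{V_j/N}$.

**Proposition 1.** *In both models, Algorithm 1 is $(\alpha,\varepsilon)$-efficient and uses $O(\sqrt\kappa\,Q(m,\alpha,\varepsilon))$ queries.*

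## 3 Theoretical guarantee

We first describe what an arbitrary algorithm can learn about the inverse of a random Hessian. We then state the complexity bounds that follow.

### 3.1 What the queries leave unknown

Let $\mathcal W_d(n)$ be the law of $X^\top X$, where $X$ is an $n\times d$ standard Gaussian matrix.

**Theorem 1.** *Let $d\ge16$, $\nu\ge3$, $1\le k\le\min\{\nu,d/4\}$ and $T\le d/4$ be integers, and let $A\sim\mathcal W_d(d+\nu-1)$. Consider any algorithm that computes $T$ adaptive products with $A$, and let $\mathcal F$ be generated by its random seed, queries and answers. For each $j\le k$,*

$$(A^{-1})_{jj}=P_j+G_j/\chi_j,\tag{4}$$

*where $P_j\ge0$ and $G_j>0$ are $\mathcal F$-measurable and $\chi_j\sim\chi^2_\nu$ is independent of $\mathcal F$. Moreover,*

$$\frac1k\sum_{j\le k}\mathbb E\log G_j\ \ge\ -\Delta,\qquad \Delta:=\frac{12\,T\nu}{kd}.\tag{5}$$

**Remark 2.** Before any query, $P_j=0$ and $G_j=1$. For $\nu\le d$, the condition number of $A$ is typically of order $(d/\nu)^2$. Thus (5) says that a query reduces $\sum_{j\le k}\log G_j$ by $O(1/\sqrt\kappa)$ on average. This is the progress that conjugate gradients makes on a single coordinate.

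**Remark 3 (Why Student's law appears).** Suppose that $Y\mid A\sim\mathcal N(0,A^{-1})$, independently of the algorithm's seed. By (4), the law of $Y_j$ given $\mathcal F$ is that of $\sqrt{P_j}\,Z+\sqrt{G_j/\nu}\,t_\nu$, with independent normal and Student variables. The Student term is therefore present for every algorithm. It remains substantial until about $\nu\sqrt\kappa$ queries have been made, when $k\asymp\nu$ coordinates are of interest.

### 3.2 Main results

**Assumption 1.** $d\ge16$, $\alpha\le0.1$, $\varepsilon>0$, $\kappa\ge C_0(1+\varepsilon)^2$ and $\min\{\alpha,\varepsilon\}\le c_0$, where $C_0$ and $c_0$ are suitable universal constants.

Some condition on $\kappa$ is necessary. In Model 1, if $\kappa\le(1+\varepsilon)^2$, then $\hat x_j\pm z/\sqrt N$ satisfies (2) with no queries. Put

$$\varepsilon_1=\min\{\varepsilon,1\},\qquad D_0=\frac{Cd\sqrt{d+\log(1/(\alpha\varepsilon_1))}}{\varepsilon_1\sqrt N}.$$

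**Theorem 2.** *Under Assumption 1, for every $1\le m\le d$,*

$$T_1^*\asymp\min\{d,\ \sqrt\kappa\,Q(m,\alpha,\varepsilon)\}.$$

*In particular, for $m=d$,*

$$T_1^*\asymp\min\Big\{d,\ \frac{\sqrt\kappa\,\log(1/\alpha)}{\varepsilon}\Big\}.$$

*The lower bound holds even if (2) is required only for $\|x^*\|\le D_0$.*

An accelerated method halves its optimization error in $O(\sqrt\kappa)$ queries, so $Q$ measures the cost of inference in units of such halvings. For one coordinate, $Q=\log(1+1/\varepsilon)$, and raising the confidence level costs nothing. For $\varepsilon\le1$ and at least $L/\varepsilon$ coordinates, $Q\asymp L/\varepsilon$. This is the number of degrees of freedom at which a Student interval has the required length. Bonferroni intervals correspond to replacing $\alpha$ by $\alpha/m$.

We next turn to the setting of [1]. An *online procedure* is not given $\hat x$, and it evaluates each $\nabla f(\cdot,\xi_i)$ at one point of its choice.

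**Theorem 3.** *Consider Model 2 under Assumption 1, with $\varepsilon\le1$. Require (2) for $\|x^*\|\le D$, where $D\ge D_0$, and put $H=\log(2+\kappa D\sqrt N/\varepsilon)$.*

*(a) If an online procedure meets this requirement, then*

$$N\gtrsim\min\big\{d,\ \sqrt\kappa\,\min\{m,L/\varepsilon\}\big\}.$$

*(b) Such a procedure exists if $N\ge C\sqrt\kappa\,(L+H)/\varepsilon$.*

*(c) If $N\ge C\sqrt\kappa\,LH/\varepsilon^2$, the requirement is met by the parallel $t$-interval of [1], applied to $K\asymp L/\varepsilon$ averaged heavy-ball runs and widened on each side by $\varepsilon z/(10\kappa\sqrt N)$.*

**Remark 4 (Estimation and inference separate).** Take $m=d\ge\sqrt\kappa L/\varepsilon$ and $D=D_0$, so that $H\asymp\log(\kappa dL/\varepsilon)$. When $L\ge H$, parts (a) and (b) show that the critical sample size has order $\sqrt\kappa L/\varepsilon$. The proof also shows that a single run has Gaussian error, negligible bias and variance at most $(1+\varepsilon)\sigma_j^2/N$ once $N\ge C\sqrt\kappa H/\varepsilon$. For

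$$\sqrt\kappa H/\varepsilon\ll N\ll\sqrt\kappa L/\varepsilon,$$

the online estimator is thus essentially as accurate as the oracle, yet no online procedure can report valid intervals of nearly oracle length. For fixed $\varepsilon$, part (c) is within the factor $H$ of the lower bound.

**Corollary 1.** *Let $d\ge16$, $\kappa\ge C$ and $\varepsilon,\delta\le c$. Suppose that each of $(A^{-1})_{11},\dots,(A^{-1})_{mm}$ is to be estimated within a factor $1\pm\varepsilon$, with failure probability at most $\delta$ per entry, for every $A\in\mathcal A_\kappa$. The optimal number of products with $A$ is*

$$\Theta\big(\min\{d,\ \sqrt\kappa\,Q(m,\delta,\varepsilon^2)\}\big).$$

*For the whole diagonal, this is $\Theta(\min\{d,\sqrt\kappa\log(1/\delta)/\varepsilon^2\})$.*

A sample of $K$ independent draws from $\mathcal N(0,A^{-1})$ estimates each diagonal entry to relative accuracy $O(K^{-1/2})$. Consequently, producing $K\ge C$ parametric bootstrap replicates costs $\Omega(\min\{d,K\sqrt\kappa\})$ queries, however the work is shared among them.

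## 4 Discussion

Parallel runs make inference nearly free when the budget already covers about $\log(1/\alpha)$ convergence times. Our results show that, for many coordinates and intervals of nearly oracle length, every gradient method needs such a budget unless it can afford to read the Hessian. The lower bounds use only quadratic objectives and Gaussian noise, so they apply to any larger class containing these models.

The bounds are worst-case statements about gradient access. They do not restrict methods that exploit sparsity or read the design matrix directly. The upper bounds are proved only for the two quadratic models. Sharp constants, the case in which neither $\alpha$ nor $\varepsilon$ is small, and the complexity under random sample Hessians are not determined here.

## Appendix A: Proof

For $\alpha\le0.1$ we have $z\ge1$, $L\ge1$ and $z^2\asymp L$. We use the following standard facts.

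**(W1)** [17, Theorem 3.2.10]. Let $W\sim\mathcal W_s(n)$ with $n\ge s$, and let the block $W_{11}$ have size $s_1$. Then $W_{11}$, $W_{11}^{-1/2}W_{12}$ and $W_{22}-W_{21}W_{11}^{-1}W_{12}$ are independent. Their laws are $\mathcal W_{s_1}(n)$, standard Gaussian, and $\mathcal W_{s-s_1}(n-s_1)$. In particular, $1/(v^\top W^{-1}v)\sim\chi^2_{n-s+1}$ for a fixed unit vector $v$.

**(W2)** [18, Propositions A.3, 10.1 and 10.3]. For $s\ge2$, $\nu=n-s+1$ and $\theta,t>0$,

$$\mathbb P\big(\lambda_{\min}(W)\le\theta\nu^2/n\big)\le(e^2\theta)^{\nu/2},\qquad \mathbb P\big(\lambda_{\max}(W)>(2\sqrt n+t)^2\big)\le e^{-t^2/2}.$$

**(W3)** For $\chi\sim\chi^2_\nu$, $\nu\ge3$, $0\le\tau\le1/4$ and $0<\theta\le1$,

$$\mathbb P(\nu\le\chi\le2\nu)\ge c,\qquad \mathbb P\big(\tfrac\nu2\le\chi\le(1-\tau)\nu\big)\ge ce^{-\nu\tau^2},\qquad \mathbb P\big(\tfrac{\theta\nu}2\le\chi\le\theta\nu\big)\ge c\theta^{\nu/2}.$$

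Indeed, by Stirling's formula, the density of $\chi/\nu$ at $1+s$ is at least $c\sqrt\nu e^{-\nu s^2/2}$ for $|s|\le1/2$. Integrating over an interval of length $1/(4\sqrt\nu)$ gives the first two bounds. The third follows from the second, with $\tau=0$, by rescaling the variable of integration.

### A.1 Proof of Proposition 1

**Step 1: The polynomial.** For each $s\ge0$, the shifted Chebyshev residual gives a polynomial $r_s$ of degree at most $C\sqrt\kappa$, continuous in $s$, such that $|1-(\lambda+s^2)r_s(\lambda)|\le1/5$ on $[1,\kappa]$. For $p=2$, take $q=r_0$. For $p=1$, take $q=\frac2\pi\int_0^\infty r_s\,ds$ and use $\lambda^{-1/2}=\frac2\pi\int_0^\infty(\lambda+s^2)^{-1}ds$. In both cases $|\lambda^{p/2}q-1|\le1/5$, so $|\rho|\le1/2$.

**Step 2: Coverage.** By (3),

$$V_j/\sigma_j^2=b_0+\sum_{i\ge1}b_iZ_i^2,$$

where the $Z_i$ are independent standard normal variables. The deterministic weights are nonnegative and satisfy

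$$b_i\le1/K\quad(i\ge1),\qquad 1\le\sum_{i\ge0}b_i\le(1-4^{-J})^{-1}.\tag{6}$$

For $t\ge0$, concavity gives $\log(1+2tb_i)\ge Kb_i\log(1+2t/K)$ for $i\ge1$. Also $2tb_0\ge Kb_0\log(1+2t/K)$. Hence

$$\mathbb E e^{-tV_j/\sigma_j^2}\le(1+2t/K)^{-K/2}=\mathbb E e^{-t\chi_K^2/K}.$$

Craig's formula [15] states that $2\bar\Phi(s)=\frac2\pi\int_0^{\pi/2}\exp\{-s^2/(2\sin^2\phi)\}\,d\phi$ for $s\ge0$. Integrating the last inequality therefore gives

$$\mathbb E\,2\bar\Phi\big(s\sqrt{V_j}/\sigma_j\big)\le\mathbb P(|t_K|>s)\qquad(s\ge0).\tag{7}$$

Since $V_j$ is independent of $\hat x$, the coverage is at least $1-\alpha$.

**Step 3: Length.** Wallace's inequality [16] states that $t_{1-\alpha/2,K}^2\le K\{\exp(z^2/(K-\frac12))-1\}$. With $e^x-1\le xe^x$, it gives

$$t_{1-\alpha/2,K}\le z\exp(2z^2/K).\tag{8}$$

By Jensen's inequality and (6), the expected length is at most $e^{\varepsilon/4}(1-\varepsilon/4)^{-1/2}\le1+\varepsilon$ times the oracle length.

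**Step 4: Cost.** The vectors $q_0(A)v,\dots,q_\ell(A)v$ together cost $O((\ell+1)\sqrt\kappa)$ products. Let $0,\dots,\ell_0-1$ be the levels computed exactly. They cost $O(\sqrt\kappa\,m\ell_0)$. Since $4^{1-J}K\ge1$, we have $K_\ell\asymp4^{-\ell}K$ for $\ell\le J$. The remaining levels, if any, thus cost $O(\sqrt\kappa(\ell_0+1)K_{\ell_0})$, where $K_{\ell_0}<m$.

If $\ell_0=0$, then $m>4K$ and the cost is $O(\sqrt\kappa K)=O(\sqrt\kappa Q)$. If $\ell_0\ge1$, then

$$4^{\ell_0}\lesssim\min\{1/\varepsilon,K/m\}\asymp\frac{\min\{m,L\}}{m\varepsilon},$$

so $m(\ell_0+1)\lesssim Q$. ∎

### A.2 Proof of Theorem 1

Assume first that the queries $v_1,\dots,v_T$ are orthonormal. This entails no loss: orthogonalizing a query does not change the information it gives, and at a redundant query all the quantities below are left unchanged. Let $\mathcal F_t$ contain the seed and the first $t$ answers. Put $V_t=[v_1,\dots,v_t]$, and let $U_t$ be an $\mathcal F_t$-measurable orthonormal basis of the orthogonal complement. Define

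$$\Pi_t=V_t(V_t^\top AV_t)^{-1}V_t^\top,\qquad B_t=U_t-\Pi_tAU_t,\qquad W_t=B_t^\top AB_t.$$

The matrices $\Pi_t$ and $B_t$ are $\mathcal F_t$-measurable. The matrix $B_t$ is characterized by $U_t^\top B_t=I$ and $V_t^\top AB_t=0$. Block inversion gives

$$A^{-1}=\Pi_t+B_tW_t^{-1}B_t^\top.\tag{9}$$

**Step 1: The conditional law.** Following [8], we show by induction that $W_t\sim\mathcal W_s(s+\nu-1)$ independently of $\mathcal F_t$, where $s=d-t$. Rotate $U_t$ so that its first column is $v_{t+1}$. This preserves the conditional law of $W_t$.

Both $V_t^\top Av_{t+1}$ and $U_t^\top AU_t-W_t$ are already known. The next answer therefore reveals exactly the first column of $W_t$. By (W1),

$$W_t=\begin{pmatrix}\zeta&\sqrt\zeta\,g^\top\\ \sqrt\zeta\,g&W'+gg^\top\end{pmatrix},$$

with independent $\zeta\sim\chi^2_{s+\nu-1}$, $g\sim\mathcal N(0,I_{s-1})$ and $W'\sim\mathcal W_{s-1}(s+\nu-2)$. The characterization of $B_{t+1}$ gives

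$$B_{t+1}=B_tM,\qquad M=\begin{pmatrix}-g^\top/\sqrt\zeta\\ I_{s-1}\end{pmatrix},\qquad W_{t+1}=M^\top W_tM=W'.$$

This completes the induction. By (9) and (W1), identity (4) holds with $P_j=(\Pi_T)_{jj}$ and $G_j=\|B_T^\top e_j\|^2$.

**Step 2: The determinant after one query.** Let $C_t$ consist of the first $k$ rows of $B_t$, and put $\Gamma_t=C_tC_t^\top$. Then $\Gamma_0=I_k$. Suppose that $\Gamma_t$ is nonsingular. The ratio $X=\det\Gamma_{t+1}/\det\Gamma_t$ is unchanged when $C_t$ is multiplied on the left by an invertible matrix. We may therefore take its rows to be

$$(\cos\phi,\ \sin\phi\,u_1^\top),\quad(0,u_2^\top),\quad\dots,\quad(0,u_k^\top),$$

where $\phi$ and the orthonormal vectors $u_1,\dots,u_k\in\mathbb R^{s-1}$ are $\mathcal F_t$-measurable.

After multiplication by $M$, the rows are $\sin\phi\,u_1-\cos\phi\,g/\sqrt\zeta$ and $u_2,\dots,u_k$. Hence

$$X=\big\|\sin\phi\,u_1-\cos\phi\,\tilde g/\sqrt\zeta\big\|^2,$$

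where $\tilde g$ is the projection of $g$ orthogonal to $u_2,\dots,u_k$. It is standard Gaussian in dimension $r=s-k\ge d/2$. In particular, $X>0$ almost surely.

**Step 3: The expected change.** A noncentral variable $\chi_r^2(\mu)$ with $r>4$ satisfies

$$\mathbb E\,[1/\chi^2_r(\mu)]\le(r-4+\mu)^{-1}.$$

To see this, let $Y$ be Poisson with mean $\mu/2$ and put $f_b=\mathbb E(b+2Y)^{-1}$. The left side equals $f_{r-2}$, and the Poisson identity gives $1=(r-4)f_{r-4}+\mu f_{r-2}\ge(r-4+\mu)f_{r-2}$.

Apply this bound conditionally on $\zeta$. Jensen's inequality and concavity of the logarithm give

$$\mathbb E[\log X\mid\mathcal F_t,\zeta]\ge\log\Big(\sin^2\phi+\cos^2\phi\,\frac{r-4}{\zeta}\Big)\ge\cos^2\phi\,\log\frac{r-4}{\zeta}.$$

Since $\mathbb E\log\zeta\le\log(s+\nu-1)$ and $r-4\ge d/4$,

$$\mathbb E[\log X\mid\mathcal F_t]\ge-\log\frac{s+\nu-1}{s-k-4}\ge-\frac{\nu+k+3}{s-k-4}\ge-\frac{12\nu}{d}.$$

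Summing gives $\mathbb E\log\det\Gamma_T\ge-12T\nu/d$. Hadamard's inequality $\det\Gamma_T\le\prod_{j\le k}G_j$ now proves (5). ∎

### A.3 Two lemmas

The first lemma removes the location parameter.

**Lemma 1.** *Suppose that a $T$-query procedure satisfies (2) for $\|x^*\|\le D_0$. Then a randomized algorithm with $T$ products outputs $h_1,\dots,h_m\ge0$ such that, for all $A\in\mathcal A_\kappa$ and $j\le m$,*

$$\mathbb E\,2\bar\Phi(h_j/\sigma_j)\le(1+\varepsilon_1)\alpha,\qquad\mathbb E\,h_j/\sigma_j\le(1+2\varepsilon)z.\tag{10}$$

*Proof.* Multiply all locations by $\sqrt N$, so that $e=\hat x-x^*\sim\mathcal N(0,A^{-p})$. Put

$$\eta=\varepsilon_1/10,\qquad r=\sqrt d+\sqrt{2\log(1/(\eta\alpha))},\qquad R=r(1+2d/\eta)\le\sqrt N D_0.$$

Since $A^{-p}\preceq I$, we have $\mathbb P(\|e\|>r)\le\eta\alpha$.

The algorithm draws $y$ uniformly from the ball of radius $R-r$. It runs the procedure with $y$ in place of $\hat x$, answers a query $x$ by $A(x-y)$, and outputs the half-lengths $h_j$.

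For comparison, let $x^*$ be uniform on the ball of radius $R$, and let $e$ be independent of $x^*$ and $y$. Comparing densities shows that, for every function $\Psi\ge0$,

$$\mathbb E\big[\Psi(e,y)\mathbf 1\{\|e\|\le r\}\big]\le\Big(\frac R{R-r}\Big)^d\mathbb E\Psi(e,x^*+e)\le(1+\eta)\,\mathbb E\Psi(e,x^*+e).$$

Thus the simulated interval misses $y_j-e_j$ with probability at most $(1+2\eta)\alpha$. That interval is independent of $e_j\sim\mathcal N(0,\sigma_j^2)$, so this probability is at least $\mathbb E\,2\bar\Phi(h_j/\sigma_j)$. Applying the same comparison to the half-length gives $(1-\eta\alpha)\mathbb Eh_j\le(1+\eta)(1+\varepsilon)z\sigma_j$. These bounds imply (10). ∎

The second lemma isolates one scalar that the algorithm has not observed and to which the standard error is sensitive.

**Lemma 2.** *There is a universal $a\in(0,1)$ with the following property. In the setting of Theorem 1, put $n=d+\nu-1$ and $\gamma=ae^{-100\Delta}$. Suppose that $p=1$, or that $p=2$ and $\Delta\le a$.*

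*Then there are an index $j\le k$, a $\sigma$-field $\mathcal G\supseteq\mathcal F$ and a variable $\chi\sim\chi^2_\nu$ independent of $\mathcal G$ such that $A=A(\chi)$. Here $A(x)=A^\circ+xuu^\top$, with $A^\circ\succeq0$ and $u$ both $\mathcal G$-measurable. Write $\sigma(x)^2=(A(x)^{-p})_{jj}$. On an event $\Omega\in\mathcal G$ of probability at least $0.9$:*

*(i) the spectrum of $A(\nu)$ lies in $[a\nu^2/n,\ n/a]$, and $\lambda_{\min}(A(x))\le x\nu/(an)$ for $x>0$;*

*(ii) $-x\sigma'(x)/\sigma(x)\ge\gamma$ for $0<x\le2\nu$;*

*(iii) $\sigma(\theta\nu)\ge\gamma\theta^{-p/2}\sigma(\nu)$ for $0<\theta\le1$.*

*Proof.* By adding queries if necessary, assume that exactly $T$ linearly independent queries are made. Choose $j$ with $\mathbb E\log G_j\ge-\Delta$, and write $G=G_j$ and $P=P_j$.

Taking expectations in (4) gives $(\nu-2)\mathbb EP+\mathbb EG=1$. Since $\mathbb EG\ge e^{-\Delta}$,

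$$\mathbb EP\le3\Delta/\nu,\qquad\mathbb E(G-1-\log G)\le\Delta.\tag{11}$$

Drop the subscript $T$ in (9). Rotate $U$ so that $B^\top e_j=\sqrt G\,e_1$, and let $u$ be the first column of $U$. Partition $W$ with a scalar block $W_{11}$, and put

$$\chi=W_{11}-W_{12}W_{22}^{-1}W_{21},\qquad\beta=W_{22}^{-1}W_{21},\qquad\mathcal G=\sigma(\mathcal F,W_{21},W_{22}).$$

By (W1), $\chi\sim\chi^2_\nu$ is independent of $\mathcal G$, and $\|\beta\|^2$ is distributed as $\chi^2_{d-T-1}/\chi^2_{\nu+1}$. Replacing $\chi$ by $x$ defines the family $A(x)$.

Let $w=B(1,-\beta^\top)^\top$. From (9) and $U^\top B=I$,

$$A(x)^{-1}e_j=\Pi e_j+\sqrt G\,w/x,\qquad w_j=\sqrt G,\qquad w^\top A(x)w=x,\qquad\|w\|^2\ge1+\|\beta\|^2.\tag{12}$$

For a small universal $b$, let $\Omega$ be the event that the spectrum of $A(\nu)$ lies in $[b\nu^2/n,n/b]$ and

$$P+\frac G\nu\le\frac1{b\nu},\qquad\|w\|^2\ge\frac{bn}\nu,\qquad G\ge e^{-1-100\Delta},\qquad P\le\frac{300\Delta}\nu.$$

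The last two conditions each fail with probability at most $0.01$, by (11) and Markov's inequality. The condition on $w$ follows from the law of $\|\beta\|^2$. For the other two, use (W2), the law $1/(A^{-1})_{jj}\sim\chi^2_\nu$, and

$$\min\{1,\nu/\chi\}A\preceq A(\nu)\preceq\max\{1,\nu/\chi\}A.$$

The variables $\chi^2_\nu/\nu$ and their reciprocals are tight uniformly in $\nu$. Hence $\mathbb P(\Omega)\ge0.9$ when $b$ is small enough. Claim (i) follows from (12).

If $p=1$, then $\sigma(x)^2=P+G/x$. On $\Omega$, for $x\le2\nu$,

$$-\frac{x\sigma'(x)}{\sigma(x)}=\frac G{2(xP+G)}\ge\frac{bG}4,\qquad\frac{\sigma(\theta\nu)^2}{\sigma(\nu)^2}\ge\frac{bG}\theta.$$

If $p=2$, then $\sigma(x)=\|\Pi e_j+\sqrt G\,w/x\|$. Since $0\preceq\Pi\preceq A(\nu)^{-1}$, on $\Omega$ we have

$$\|\Pi e_j\|^2\le\|\Pi\|P\le\frac{300\Delta n}{b\nu^3},\qquad\frac{G\|w\|^2}{(2\nu)^2}\ge\frac{e^{-1-100\Delta}\,bn}{4\nu^3}.$$

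For $\Delta\le a$ with $a$ small, it follows that $\|\Pi e_j\|\le\frac12\|\sqrt G\,w/x\|$ for all $x\le2\nu$. Differentiation gives $-x\sigma'/\sigma\ge2/9$, and the triangle inequality gives $\sigma(\theta\nu)\ge\sigma(\nu)/(3\theta)$. Taking $a$ small enough proves (ii) and (iii) in both cases. ∎

### A.4 Proof of Theorem 2

**Upper bound.** With $d$ queries one can read $A$ and return the oracle intervals. For $\varepsilon\le1$, Proposition 1 gives the other term.

For $\varepsilon>1$, put $1+\tau=(1+\varepsilon)^2/4$ and $\tilde A=(A+\tau I)/(1+\tau)$. Then $A^{-1}\preceq\tilde A^{-1}\preceq(1+\tau)A^{-1}$, and the spectrum of $\tilde A$ lies in $[1,\,1+4\kappa/(1+\varepsilon)^2]$. Apply Algorithm 1 to $\tilde A$ with tolerance $1$. The resulting intervals are valid for $A$, with length ratio at most $2\sqrt{1+\tau}=1+\varepsilon$. The cost is $O(\sqrt\kappa\min\{m,L\}/\varepsilon)=O(\sqrt\kappa Q)$.

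**Lower bound.** We treat both values of $p$, since $p=2$ is needed for Theorem 3. Start from the algorithm of Lemma 1.

**Step 1: The hard instance.** We will choose $\theta\in(0,1]$ with $\theta\kappa$ larger than a universal constant, and integers $\nu\ge3$ and $1\le k\le\min\{m,\nu,d/4\}$. Put

$$d_0=\min\{d,\lfloor a\nu\sqrt{\theta\kappa}/4\rfloor\},\qquad n=d_0+\nu-1,\qquad\lambda_0=\frac{a\theta\nu^2}{2n}.$$

Then $d_0\ge\max\{16,4k\}$ and $2n/a\le\kappa\lambda_0$. Let $\mathcal C$ be the set of $d_0\times d_0$ symmetric matrices with spectrum in $[\lambda_0,\kappa\lambda_0]$. Running the algorithm on $(A/\lambda_0)\oplus I$ and rescaling its output gives (10) for all $A\in\mathcal C$ and $j\le k$.

We will prove $T\gtrsim d_0$, so we may assume $T\le d_0/4$. Draw $A\sim\mathcal W_{d_0}(n)$ and apply Lemma 2, with $\Delta=12T\nu/(kd_0)$. When $p=2$, the following deductions are made under the condition $\Delta\le a$. By Lemma 2(i),

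$$A(x)\in\mathcal C\quad\text{on }\Omega,\quad\text{for all }\theta\nu/2\le x\le2\nu.\tag{13}$$

The output $h_j$ is $\mathcal G$-measurable. Write $y(x)=h_j/\sigma(x)$. On $\Omega$, this function is nondecreasing on $(0,2\nu]$.

**Step 2: An unknown scale forces extra length.** Take $\theta=1$. Let $\varphi$ be the normal density, and for $y\ge0$ define

$$\psi(y)=\frac yz-1+\frac{\bar\Phi(y)-\bar\Phi(z)}{z\varphi(z)}=\frac1z\int_z^y\big(1-e^{(z^2-t^2)/2}\big)\,dt.$$

This function is nonnegative, decreasing below $z$ and increasing above $z$. Since $\bar\Phi(z)\le z\varphi(z)$, inequality (10) gives

$$\mathbb E\psi(h_j/\sigma_j)\le3\varepsilon\qquad\text{for each }A\in\mathcal C.\tag{14}$$

For $0<\delta\le1/2$ and $v=z^2\delta$, keeping only the outer half of the range of integration gives

$$\psi(z(1+\delta))\ge\tfrac\delta2(1-e^{-v/4}),\qquad\psi(z(1-\delta))\ge\tfrac\delta2e^{v/4}(1-e^{-v/4}).\tag{15}$$

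Choose

$$\tau=\min\Big\{\frac14,\ \max\Big(\frac1{\sqrt\nu},\frac{\gamma z^2}{8\nu}\Big)\Big\},\qquad\delta=\frac{\gamma\tau}2.$$

Then $\nu\tau^2\le1+v/4$. On $\Omega$, condition on $\mathcal G$ and distinguish two cases.

- If $y(\nu)\ge z(1+\delta)$, then $y(\chi)\ge z(1+\delta)$ whenever $\nu\le\chi\le2\nu$. This has probability at least $c$.
- Otherwise, Lemma 2(ii) gives $y(\chi)\le z(1+\delta)(1-\tau)^\gamma\le z(1-\delta)$ whenever $\nu/2\le\chi\le(1-\tau)\nu$. By (W3), this has probability at least $ce^{-v/4}$.

In both cases $A\in\mathcal C$ by (13). Integrating (14) over $A\in\mathcal C$ and using (15), we get $\varepsilon\gtrsim\min\{\delta,z^2\delta^2\}$. With our choice of $\tau$, this implies

$$\varepsilon\gtrsim e^{-200\Delta}\min\{1,L/\nu\}.\tag{16}$$

**Step 3: Small $\varepsilon$.** Let $M$ be a large universal constant, and suppose $\varepsilon\le1/M$. Set

$$k=\min\Big\{m,\ \Big\lfloor\frac d4\Big\rfloor,\ \Big\lfloor\frac L{M\varepsilon}\Big\rfloor\Big\},\qquad\Lambda=\frac{\min\{k,L\}}{k\varepsilon}\ge M.$$

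For $p=1$, take $\ell=\lceil\log\Lambda\rceil$ and $\nu=k\ell$. Then (16) gives $e^{200\Delta}\ge c\Lambda/\ell\ge e^{\ell/2}$. Since $\Delta=12T\ell/d_0$, we obtain

$$T\gtrsim d_0\asymp\min\{d,\sqrt\kappa\,k\ell\}.$$

If $k=m$, then $k\ell\gtrsim Q$. If $k=\lfloor L/(M\varepsilon)\rfloor$, the same holds because $Q\le L/\varepsilon$. If $k=\lfloor d/4\rfloor$, then $d_0\gtrsim d$. This proves the required bound.

For $p=2$, take $\nu=3k$. If $\Delta\le a$, then (16) bounds $\Lambda$ by a universal constant, which is false for large $M$. Thus $36T/d_0=\Delta>a$, and

$$T\gtrsim\min\{d,\ \sqrt\kappa\min\{m,L/\varepsilon\}\}.\tag{17}$$

**Step 4: Large $\varepsilon$.** Suppose $\varepsilon>1/M$. Taking $c_0\le1/M$ in Assumption 1 ensures $\alpha\le c_0$. For small universal constants $c_1,c_2$, set

$$\theta=\Big(\frac{c_1}{1+\varepsilon}\Big)^{2/p},\qquad k=\min\{m,\lfloor d/4\rfloor,\lfloor c_2L\rfloor\},\qquad\nu=3k.$$

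Assumption 1 ensures that $k\ge1$ and that $\theta\kappa$ is large. Suppose for a contradiction that $\Delta\le a$, so that $\gamma\ge c$.

Restrict the length bound in (10) to $\Omega\cap\{\nu\le\chi\le2\nu\}$. This gives $\mathbb E[y(\nu)\mathbf 1_\Omega]\le C(1+\varepsilon)z$. By Markov's inequality, the event

$$\Omega'=\Omega\cap\{y(\nu)\le C'(1+\varepsilon)z\}\in\mathcal G$$

has probability at least $1/2$ for a universal $C'$.

On $\Omega'\cap\{\theta\nu/2\le\chi\le\theta\nu\}$, Lemma 2(iii) gives $y(\chi)\le z/2$ if $c_1$ is small. On the same event, (13) and Lemma 2(i) place $A$ in the nonrandom set

$$\mathcal E=\{A'\in\mathcal C:\ \lambda_{\min}(A')\le\theta\nu^2/(an)\}.$$

The coverage bound in (10) holds for each matrix separately, so we may integrate it over $\mathcal E$ alone. By (W3) and (W2),

$$c\,\theta^{\nu/2}\bar\Phi(z/2)\le\mathbb E\big[2\bar\Phi(h_j/\sigma_j)\mathbf 1\{A\in\mathcal E\}\big]\le2\alpha\,(e^2\theta/a)^{\nu/2}.$$

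The powers of $\theta$ cancel. Since $\alpha=2\bar\Phi(z)$ and $\bar\Phi(z/2)/\bar\Phi(z)\ge e^{3z^2/8}$, it follows that $e^{3z^2/8}\le C^\nu$. This contradicts $\nu\le3c_2L$ when $c_2$ is small.

Hence $36T/d_0=\Delta>a$, and

$$T\gtrsim\min\Big\{d,\ \frac{\sqrt\kappa\,\min\{m,L\}}{(1+\varepsilon)^{1/p}}\Big\}.\tag{18}$$

For $p=1$ this completes the lower bound, because $Q\le\min\{m,L\}/\varepsilon$ and $\varepsilon>1/M$.

Finally, let $m=d$. If $d\ge\max\{L,L/\varepsilon\}$, then $Q\asymp L/\varepsilon$. Otherwise, $\sqrt\kappa Q$ and $\sqrt\kappa L/\varepsilon$ are both at least $cd$. This gives the second form of the theorem. ∎

### A.5 Proof of Theorem 3

By Remark 1, an online procedure is an $N$-query procedure. Part (a) therefore follows from (17) and (18). For the upper bounds, put $\eta=\varepsilon/10$.

**Step 1: One run.** Let $\omega=1-\kappa^{-1/2}$ and $x_0=x_{-1}=0$, and iterate

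$$x_t=x_{t-1}-\kappa^{-1}\nabla f(x_{t-1},\xi_t)+\omega^2(x_{t-1}-x_{t-2}).$$

For $\lambda\in[1,\kappa]$, write $1+\omega^2-\lambda/\kappa=2\omega\cos\phi$ with $0\le\phi\le\pi/2$. Without noise, the error is multiplied by $\pi_t(A)$, where

$$\pi_t(\lambda)=\omega^t\Big(\cos t\phi+(\cos\phi-\omega)\frac{\sin t\phi}{\sin\phi}\Big),$$

extended by continuity at $\phi=0$. Since $|\sin t\phi|\le t\sin\phi$ and $1-\cos\phi\le\sin\phi$,

$$|\pi_t(\lambda)|\le\omega^t(2+t/\sqrt\kappa)\le2e^{-t/(2\sqrt\kappa)}.\tag{19}$$

Let $\bar x$ be the average of $x_{n_0+1},\dots,x_n$, where $n_0=\lceil C\sqrt\kappa H\rceil$ and $n\ge2n_0$. It is Gaussian. By (19), its bias has norm at most $\eta/(\kappa\sqrt N)\le\eta\sigma_j/\sqrt N$.

For $t\ge i$, the coefficient of $\xi_i$ in $x_t$ is $A^{-1}(\pi_{t-i}-\pi_{t-i+1})(A)$. Its coefficient in $(n-n_0)\bar x$ is therefore $A^{-1}(\pi_{(n_0+1-i)_+}-\pi_{n+1-i})(A)$. By (19),

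$$\sum_{i=1}^n\big(\pi_{(n_0+1-i)_+}(\lambda)-\pi_{n+1-i}(\lambda)\big)^2\le n-n_0+C\sqrt\kappa.$$

Consequently,

$$0<\operatorname{Var}(\bar x_j)\le(1+Cn_0/n)\,\sigma_j^2/n.\tag{20}$$

**Step 2: Part (c).** Take $K=1+\lceil16z^2/\varepsilon\rceil$ runs of length $n=\lfloor N/K\rfloor$. Their outputs are independent and identically distributed Gaussian vectors. The $t$-interval thus covers the $j$th coordinate of their common mean with probability exactly $1-\alpha$, and the stated widening absorbs the bias.

By (8) and (20), the expected length ratio is at most $e^{\varepsilon/8}(1+Cn_0/n)+\eta$. This is at most $1+\varepsilon$ when $n\ge Cn_0/\varepsilon$, which the assumed bound on $N$ ensures.

**Step 3: Part (b).** Use the observations in pairs $(\xi,\xi')$, querying at $x+sv$ and $x-sv$. The half-sum of the answers and their half-difference divided by $s$ are

$$A(x-x^*)-\frac{\xi+\xi'}2\qquad\text{and}\qquad Av-\frac{\xi-\xi'}{2s}.$$

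The two noises are independent.

Use the half-sums to drive one run of $\lfloor N/2\rfloor$ steps. Their noise covariance is $I/2$, so by (20) the run has variance at most $(1+\eta)^2\sigma_j^2/N$ once $N\ge C\sqrt\kappa H/\varepsilon$. Use the half-differences as the products in Algorithm 1, with tolerance $\eta$. There are enough of them once $N\ge C\sqrt\kappa L/\varepsilon$, and the resulting $V_j$ is independent of the run. Return

$$\bar x_j\pm\Big\{(1+\eta)^2\,t_{1-\alpha/2,K}\sqrt{V_j/N}+\frac{\eta z}{\kappa\sqrt N}\Big\},$$

where $K$ is the value set in Algorithm 1.

With exact products, (7) bounds the noncoverage by $\mathbb P(|t_K|>(1+\eta)t_{1-\alpha/2,K})<\alpha$. The expected length ratio is at most $(1+\eta)^3+\eta<1+\varepsilon$.

It remains to account for the noise in the products. The quantity $\sqrt{V_j}$ is the Euclidean norm of a vector produced by a fixed finite sequence of linear operations. The noise therefore changes it by at most $C_*/s$ in $L^2$, where $C_*$ does not depend on $A\in\mathcal A_\kappa$ or on $x^*$. Since $\bar\Phi$ is Lipschitz and $\sigma_j\ge1/\kappa$, both strict inequalities persist for a sufficiently large fixed $s$. ∎

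### A.6 Proof of Corollary 1

For the upper bound, run Algorithm 1 with $p=1$, $\alpha=\delta$ and tolerance $c\varepsilon^2$, and output $V_j$. By (6), the mean of $V_j/\sigma_j^2$ lies within $\varepsilon/2$ of $1$. Bernstein's inequality for weighted chi-square sums gives

$$\mathbb P\big(|V_j/\sigma_j^2-1|>\varepsilon\big)\le2e^{-c'K\varepsilon^2}\le\delta.$$

Proposition 1 bounds the cost. Alternatively, $d$ products determine $A$.

For the lower bound, write $L=\log(1/\delta)$ and use the instance from Step 1 of Appendix A.4, with $p=\theta=1$. Put $\tau=2\varepsilon/\gamma$, and suppose first that $\tau\le1/4$. On $\Omega$, Lemma 2(ii) gives

$$\frac{\sigma(x)^2}{\sigma(x')^2}\ge(1-\tau)^{-2\gamma}\ge1+4\varepsilon>\frac{1+\varepsilon}{1-\varepsilon}$$

for all $x\in[\nu/2,(1-\tau)\nu]$ and $x'\in[\nu,2\nu]$. A $\mathcal G$-measurable estimate must therefore fail throughout one of these two ranges. By (13) and (W3), $\delta\ge ce^{-\nu\tau^2}$, and so $\nu\tau^2\gtrsim L$.

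If instead $\tau>1/4$, then $\varepsilon>\gamma/8$. In both cases,

$$\varepsilon^2\gtrsim e^{-200\Delta}\min\{1,L/\nu\}.$$

This is (16) with $\varepsilon^2$ in place of $\varepsilon$. Step 3 of Appendix A.4 then gives $T\gtrsim\min\{d,\sqrt\kappa\,Q(m,\delta,\varepsilon^2)\}$. ∎
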